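# Testing higher-order neuronal coordination beyond square-root sparsity when covariates drive only low-order interactions: a two-stage de-biasing approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-trial tests of coordinated spiking must discount the effects of spiking history and stimuli, which are estimated with error. Mukherjee and Babadi obtained central and non-central chi-square limits for a de-biased deviance computed from adaptive greedy estimates. Such de-biasing leaves a remainder of order $\delta^2$, where $\delta$ is the error of the fit. With $s$ active covariates out of $d$ and an effective window of $N$ bins, the usual requirement is $s\log d=o(\sqrt N)$.

For log-linear interactions of order $r$, we reduce the remainder to $\delta^k$, where $k=\max\{2,\lceil r/q\rceil\}$ and the interactions of orders $q+1,\dots,r$ are assumed to vary slowly. All interactions are unknown, and the remaining orders may depend on the covariates. The assembly has fixed size, its log-odds are bounded, and $\delta$ is measured in $L^{r^2}$. We prove finite-sample Gaussian and chi-square approximations, including one that is simultaneous over windows. For independent, well-conditioned sub-Gaussian stimuli, a greedy fit then supports inference when $s\log d=o(N^{1-1/k})$. For weakly coupled history filters with $O(N/\log N)$ lags and $k\ge3$, no sparsity is needed. A lower bound shows that the exponent $k$ is optimal under our conditions.

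## Author summary

Errors in a fitted model of neuronal firing can be mistaken for coordination. We show that small errors in low-order effects can imitate only very weak coordination of high order, and we determine how weak. The resulting test tolerates a much rougher model of spiking history, provided that the intermediate orders of coordination change slowly.

## Introduction

Deciding whether several neurons fire together beyond chance requires a model of the influences they share. Mukherjee and Babadi [1, 2] describe ensemble spiking by a marked point process and fit its history filters by adaptive orthogonal matching pursuit (OMP) with forgetting factor $\beta$. Their Theorem 1 gives asymptotic normality of the de-sparsified estimate. Their Theorem 2, which builds on [3], concerns the $M$ spiking patterns of order $r$. As $\beta\to1$, their de-biased deviance tends to $\chi^2(M)$ without coordination, and to a non-central chi-square law for effects of size $N^{-1/2}$, where $N=(1+\beta)/(1-\beta)$.

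These results adapt the correction of van de Geer et al. [4], whose remainder has order $s\log d/N$. Restrictions to square-root sparsity or below also appear for Hawkes networks [5] and, recently, for logistic models with higher-order network dependence [6]. Online de-biasing [7, 8] handles dependent covariates through predictable corrections, but is still of first order.

Higher-order Neyman orthogonality permits rougher fits [9–13]. The general constructions make an estimating equation insensitive to all nuisance parameters up to a common order. As the Discussion explains, this is impossible beyond first order here, because the unknown lower-order interactions are among the nuisance parameters.

We instead estimate each intermediate interaction to an accuracy that improves with its order, and then use a residual whose bias is a sum of products of these errors. Suppose that the interactions of orders $2,\dots,r$ vary slowly, so that covariates act on these orders only through single neurons. Under the design conditions below, admissible sparsity then rises from $N^{1/2}$ to $N^{2/3}$ for triplets and $N^{3/4}$ for quadruplets, up to the factor $\log d$. Without slow variation, we still obtain finite-sample and simultaneous chi-square approximations with a quadratic remainder. For three or more neurons, these also cover the exogenous factors of [1]. No inverse of a $d$-dimensional information matrix is estimated.

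## Materials and methods

We describe the model, the de-biasing procedure and the greedy fit in turn. Table 1 collects the notation, and all proofs are in S1 Appendix.

**Table 1. Main notation**

| Notation | Definition |
|---|---|
| $C$, $r$, $M=\binom Cr$ | Number of neurons, order tested ($2\le r\le C$), degrees of freedom |
| $N=(1+\beta)/(1-\beta)$ | Effective window, taken to be an integer $\ge2$ |
| $q\in\{1,\dots,r\}$ | Orders $q+1,\dots,r$ vary slowly |
| $k=\max\{2,\lceil r/q\rceil\}$, $m=r^2$ | Order of the remainder, moment order |
| $\delta\in[N^{-1/2},1]$ | Accuracy of the preliminary (pilot) fit |
| $\eta=\delta^{k-1}+N^{-1/2}$ | Permitted variation of the slow interactions |
| $\varepsilon=\sqrt N\delta^k+\delta$ | Approximation error |

We write $|\cdot|$ for Euclidean and Frobenius norms, $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms, and $\|X\|_j=(\mathbb E|X|^j)^{1/j}$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $C$ and the constants in the stated conditions.

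### Marked point process model and orders of interaction

The mark $A_t\subseteq\{1,\dots,C\}$ is the set of neurons that spike in bin $t\in\mathbb Z$, and $\mathbf n_t$ is its indicator vector. The increasing $\sigma$-fields $\mathcal H_t$ contain the marks before $t$ and the covariates up to $t$. Put

$$P_t(A)=\mathbb P(A_t=A\mid\mathcal H_t),\qquad u_t(A)=\log\frac{P_t(A)}{P_t(\emptyset)}.$$

For a function $f$ of the mark, let $\Delta_Sf=\sum_{A\subseteq S}(-1)^{|S|-|A|}f(A)$. Then

$$\Delta_S\mathbf 1\{B\subseteq\cdot\}=\mathbf 1\{B=S\}.\tag{1}$$

The log-linear interactions [14] are $\gamma_t(B)=\Delta_Bu_t$, so that $u_t(A)=\sum_{\emptyset\ne B\subseteq A}\gamma_t(B)$. Our target is $\boldsymbol\gamma_t=(\gamma_t(S))_{|S|=r}\in\mathbb R^M$.

This vector vanishes for conditionally independent neurons. If the base rates of their $r$-th order marks are then shifted, as in the alternatives of [1], $\boldsymbol\gamma_t$ equals the vector of shifts. The hypothesis $\boldsymbol\gamma_t=0$ permits coordination at every other order.

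We use three conditions, for times $i,t>-N$.

**(C1)** $|u_t|\le b$ almost surely, for a known $b$.

**(C2)** There is an $\mathcal H_t$-measurable pilot $\hat u_t$ with $\hat u_t(\emptyset)=0$, $|\hat u_t|\le b$ and $\|\hat u_t-u_t\|_m\le K_1\delta$.

**(C3)** For $q<|B|\le r$, almost surely $|\gamma_t(B)-\gamma_i(B)|\le K_1\eta\,(1+|t-i|/N)$.

Condition (C3) is empty for $q=r$. Neither stationarity nor mixing is assumed.

### Two-stage de-biasing

Write $\hat P_t\propto\exp(\hat u_t)$ for the pilot law, and set

$$\hat\gamma_t(B)=\Delta_B\hat u_t,\qquad \hat h_t(A)=\sum_{B\subseteq A,\ 1\le|B|\le q}\hat\gamma_t(B).$$

For $|A|\le r$ we have $P_t(A)\exp(-\hat h_t(A))\ge c_0:=2^{-C}\exp(-(2+4^r)b)$. For a positive function $P$, define the $M\times M$ matrix

$$V(P)_{S,S'}=\sum_{A\subseteq S\cap S'}1/P(A).$$

Two sets of weights, both proportional to $\beta^{t-i}$, are used. The weights $w_{t,i}$, for $-N<i<t$, sum to one. The weights $a_{t,i}$, for $1\le i\le t$, have squares summing to one.

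**Algorithm 1. De-biased inference of $r$-th order coordination.** For $t=1,2,\dots$:

1. For $|A|\le r$, form the adjusted counts
$$G_t(A)=\sum_iw_{t,i}\mathbf 1\{A_i=A\}\exp(-\hat h_i(A)).$$
2. Set $\tilde\gamma_t(B)=\hat\gamma_t(B)$ for $|B|\le q$, and $\tilde\gamma_t(B)=\Delta_B\log\max(G_t,c_0)$ for $q<|B|\le r$.
3. For $|A|\le r$, set $\tilde P_t(A)=\hat P_t(\emptyset)\exp\big(\sum_{\emptyset\ne B\subseteq A}\tilde\gamma_t(B)\big)$. Put $\tilde V_t=V(\tilde P_t)$.
4. After observing $A_t$, compute for $|S|=r$
$$Y_t(S)=\tilde\gamma_t(S)+\sum_{A\subseteq S}(-1)^{r-|A|}\frac{\mathbf 1\{A_t=A\}}{\tilde P_t(A)}.$$
5. Return the estimate $\check{\boldsymbol\gamma}_t$ and the statistic $D_t$:
$$J_t=\sum_ia_{t,i}\tilde V_i^{-1/2},\qquad \check{\boldsymbol\gamma}_t=J_t^{-1}\sum_ia_{t,i}\tilde V_i^{-1/2}Y_i,\qquad D_t=|J_t\check{\boldsymbol\gamma}_t|^2.$$

All sums over time can be updated recursively.

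### Adaptive greedy estimation of the pilot

Let $x_t\in\mathbb R^d$, $d\ge3$, be the covariate vector, with first coordinate one. The matrix $\omega$ has one column for each non-empty mark. Choose a memory $2\le N_0\le N$ and a delay $1\le L\le N_0$. Let the weights $w'_{t,i}\propto\big(\frac{N_0-1}{N_0+1}\big)^{t-i}$ sum to one over $-N-N_0-L<i<t-L$. Define

$$\mathcal L_t(\omega)=\sum_iw'_{t,i}\big[\Psi(\omega^\top x_i)-(\omega^\top x_i)(A_i)\big],\qquad \Psi(u)=\log\sum_Ae^{u(A)}+(|u|-b)_+^2,$$

with the convention $u(\emptyset)=0$. This is the negative weighted log-likelihood of [1], plus a term that vanishes on the region allowed by (C1).

OMP starts by fitting the intercepts. In each of $\kappa s$ iterations, it adds the coordinate with the largest absolute partial derivative and minimizes $\mathcal L_t$ over the enlarged support. Call the result $\hat\omega_t$. The pilot $\hat u_t$ is the projection of $\hat\omega_t^\top x_t$ onto the ball of radius $b$. At time $t=N$, the whole procedure has used at most $4N$ bins and their covariates.

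## Results

### Gaussian approximation of the de-biased estimate

Algorithm 1 estimates the weighted average

$$\bar{\boldsymbol\gamma}_t=J_t^{-1}\sum_ia_{t,i}\tilde V_i^{-1/2}\boldsymbol\gamma_i,$$

which equals $\boldsymbol\gamma$ if $\boldsymbol\gamma_i\equiv\boldsymbol\gamma$. Put $Z_t=J_t(\check{\boldsymbol\gamma}_t-\bar{\boldsymbol\gamma}_t)$. Let $Z_t^\circ=\sum_ia_{t,i}\xi_i$, where the $\xi_i$ are independent $\mathcal N(0,I_M)$ vectors. Thus $Z_t^\circ\sim\mathcal N(0,I_M)$.

**Theorem 1.** *Assume (C1)–(C3). For every $t\ge N$,*

$$\mathbb E|\check{\boldsymbol\gamma}_t-\bar{\boldsymbol\gamma}_t|\lesssim N^{-1/2}+\delta^k,\tag{2}$$

$$\sup_{E\ \mathrm{convex\ Borel}}|\mathbb P(Z_t\in E)-\mathbb P(Z_t^\circ\in E)|\lesssim\varepsilon^{1/4}.\tag{3}$$

*Let $\mathcal T$ be a finite set of times $\ge N$, and put $\Lambda=1+(\max\mathcal T-\min\mathcal T)/N$. Then*

$$\sup_x\Big|\mathbb P\big(\max_{t\in\mathcal T}|Z_t|\le x\big)-\mathbb P\big(\max_{t\in\mathcal T}|Z_t^\circ|\le x\big)\Big|\lesssim(\Lambda\varepsilon)^{1/4}\log(3|\mathcal T|).\tag{4}$$

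The law of $Z^\circ$ involves no unknown parameter, so (4) gives simultaneous confidence ellipsoids.

### Central and non-central chi-square approximations

**Theorem 2.** *Assume (C1)–(C3), and let $t\ge N$.*

*(i) If $\boldsymbol\gamma_i=0$ for $1\le i\le t$, then*

$$\sup_x|\mathbb P(D_t\le x)-\mathbb P(\chi^2(M)\le x)|\lesssim\varepsilon^{1/4}.$$

*If this hypothesis holds up to $\max\mathcal T$, then (4) holds with $\sqrt{D_t}$ in place of $|Z_t|$.*

*(ii) Suppose $|\boldsymbol\gamma_i|\le K_1N^{-1/2}$ for $1\le i\le t$, and put $\zeta_t=\sum_ia_{t,i}V(P_i)^{-1/2}\boldsymbol\gamma_i$. For every deterministic $\zeta\in\mathbb R^M$,*

$$\sup_x|\mathbb P(D_t\le x)-\mathbb P(\chi^2(M,|\zeta|^2)\le x)|\lesssim\varepsilon^{1/4}+(\mathbb E|\zeta_t-\zeta|)^{1/2}.$$

The error $\varepsilon$ vanishes when $\delta=o(N^{-1/(2k)})$, whereas a quadratic remainder requires $\delta=o(N^{-1/4})$.

If $P_i\equiv P$ is deterministic, the non-centrality is $\frac{1-\beta^t}{1+\beta^t}N\boldsymbol\gamma^\top V(P)^{-1}\boldsymbol\gamma$. By the delta method, $V(P)$ is the asymptotic covariance of the multinomial maximum likelihood estimate of $\boldsymbol\gamma$. For $t\gg N$, this is therefore the non-centrality of the likelihood ratio test with $N$ observations.

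The exogenous factors of [1] measure total departure from independence, rather than interaction of one order. They are

$$\varphi_S(P)=\log\frac{P(S)}{P(\emptyset)}-\sum_{c\in S}\log\frac{\lambda_c}{1-\lambda_c},\qquad\lambda_c=\sum_{A\ni c}P(A),\quad|S|=r.$$

Let $\mathbf e_A$ be the point mass at $A$, and let $V_\varphi(P)$ be the covariance of $\varphi'(P)(\mathbf e_A-P)$ for $A\sim P$.

**Corollary 1.** *Assume $C\ge3$, (C1) and (C2). In step 5 of Algorithm 1, use*

$$Y_t=\varphi(\hat P_t)+\varphi'(\hat P_t)(\mathbf e_{A_t}-\hat P_t),\qquad\tilde V_t=V_\varphi(\hat P_t).$$

*Then Theorems 1 and 2 hold with $k=2$, with $\varphi(P_t)$ in place of $\boldsymbol\gamma_t$ and $V_\varphi$ in place of $V$.*

### Accuracy of the greedy pilot

Put $s^*=(\kappa+2^C)s$. Suppose that (C1) holds at all times, and that the following hold for each $t>-N$. They may be checked after subtracting deterministic constants, which may depend on $t$, from the non-intercept covariates.

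**(G1)** $|x_i|_\infty\le1$. Some deterministic $\omega_t$ with at most $s$ non-zero entries besides the intercepts satisfies $\|u_i-\omega_t^\top x_i\|_m\le K_1\delta(1+(t-i)/N_0)$ for all $i\le t$.

**(G2)** With probability at least $1-K_1\delta^m$, every $s^*$-sparse $v$ satisfies $|v|^2/K_0\le\sum_iw'_{t,i}(v^\top x_i)^2\le K_0|v|^2$.

**(G3)** $\mathbb E(|v^\top x_t|^m\mid\mathcal H_{t-L})\le K_1|v|^m$ for every $s^*$-sparse $v$.

**Theorem 3.** *There is an integer $\kappa=\kappa(C,b,K_0)$ such that, under these conditions and $s\log d/N_0\le\delta^2$, the greedy pilot satisfies $\|\hat u_t-u_t\|_m\lesssim\delta$.*

**Corollary 2.** *Assume (C1) at all times, and (C3). With suitable tuning, the greedy pilot satisfies (C2) in each of the following models.*

*(a) Stimulus covariates. The $x_t$ are i.i.d., $x_t$ is independent of $\mathcal H_{t-1}$, and $|x_t|_\infty\le1$. For unit vectors $v$, the variable $v^\top x_t$ has second moment bounded below and sub-Gaussian norm bounded above. The log-odds are $u_t=\omega_t^\top x_t$, where $\omega_t$ is deterministic, $s$-sparse, and satisfies $|\omega_t-\omega_i|\lesssim\delta(1+|t-i|/N_0)$. Here $\delta^2=s\log d/N_0$ is below a small constant. For $N_0=N$, we have $\varepsilon\to0$ whenever*

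$$s\log d=o(N^{1-1/k}).$$

*(b) History covariates. The fields $\mathcal H_t$ are generated by past spikes, and*

$$u_t=\mu_t+\sum_{j=1}^p\Theta_{t,j}\mathbf n_{t-j}$$

*with deterministic parameters. Coupling is weak: $|\Theta_{t,j}|_1\le\theta_j$ and $\sum_j\theta_j\le\theta^*$, for a small constant $\theta^*=\theta^*(C,b)$. The memory $N_0$ is sufficiently large, $p(1+\lceil\log_2N_0\rceil)\le N_0$, $\delta=(\log N_0/N_0)^{1/4}$, and*

$$|\mu_t-\mu_i|_1+\sum_j|\Theta_{t,j}-\Theta_{i,j}|_1\le\delta(1+|t-i|/N_0).$$

*Then $\varepsilon\to0$ whenever $N_0/\log N_0\gg N^{2/k}$. For $k\ge3$, this includes $N_0=N$.*

Model (b) is the dynamic model of [1] under weak coupling, and it involves no sparsity assumption. For $k\ge3$ one may take $N_0$ polynomially smaller than $N$, so the filters can change by a constant amount within one test window.

### Optimality of the exponent

Let $q<r$, so that $k=\lceil r/q\rceil$. Put $\chi_B(A)=(-1)^{|B\setminus A|}$. Fix a set $S_0$ of size $r$ and $0<\tau\le1/2$. Under the alternative $Q$, marks are i.i.d., independent of any stimulus, with law

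$$Q(A)=2^{-C}(1+\tau^k\chi_{S_0}(A)).$$

Its interactions are constant, and $\gamma(S_0)=2^r\operatorname{artanh}(\tau^k)$. Call a model *$q$-null* if all its interactions of order above $q$ vanish.

**Theorem 4.** *(a) On any finite set of bins, $Q$ is a mixture of $q$-null models with deterministic log-odds satisfying $|u_t|\lesssim\tau$.*

*(b) Let $R\ge2$ be an integer with $\tau^2\le\log R/(2kN_0)$. There are i.i.d. isotropic sub-Gaussian covariates $x_t\in\{\pm1\}^d$, with $R<d\le kR+1$, and a finite family $\mathcal P$ of $q$-null models $u_t=\omega_t^\top x_t$ with the following properties. Each $\omega_t$ is $k2^C$-sparse, satisfies $|\omega_t|\lesssim\tau$, and is constant on blocks of $N_0$ bins. Every test $\phi$ based on $n$ blocks satisfies*

$$\mathbb E_Q\phi\le\max_{P\in\mathcal P}\mathbb E_P\phi+\tfrac12\big(e^{n/\sqrt R}-1\big)^{1/2}.$$

Take $\tau$ to be a small multiple of $\delta$ in part (a). All its models then satisfy (C1)–(C3) with $\hat u_t=0$, and belong to the class of Corollary 2(b). No test can therefore detect interactions of size $c\delta^k$ uniformly over either class, for a small $c>0$. Together with (2) and the usual parametric bound, this identifies $N^{-1/2}+\delta^k$ as the minimax rate for a constant interaction, from $O(N)$ bins, under (C1)–(C3). The case $q=r$ follows because its class contains that for $q=r-1$.

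In part (b), take $N_0=N$, $n$ bounded and $\log R\asymp N^{1-1/k}$. Interactions of order $N^{-1/2}$ are then undetectable within the class of Corollary 2(a). Its condition $o(N^{1-1/k})$ thus cannot be relaxed to $O(N^{1-1/k})$.

The quadratic remainder in Corollary 1 is also unavoidable when $r<C$. Apply Theorem 4(a) with a pair $S_0$ and $q=1$. The null models have independent neurons, so $\varphi=0$. Under $Q$, any $r$-set $S$ containing exactly one neuron of $S_0$ has $\varphi_S=-2\operatorname{artanh}(\tau^2)$.

## Discussion and concluding remarks

### Relations to other de-biasing methods

For $q=1$ and all other interactions known, the mechanism in step 4 is that of projected scores [11, 12]: the residual is orthogonal to polynomials of degree below $r$ in the spikes. For $r=2$, it is related to doubly robust odds ratio estimation [15]. Predictable weighting and standardization follow [7, 8], and Corollary 1 uses the classical one-step correction.

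Unknown lower-order interactions prevent a direct use of [12, 13]. Second-order orthogonality in $\gamma(B)$ and $\gamma(S\setminus B)$ forces an unbiased estimating function to be orthogonal to

$$\mathbf 1\{B\subseteq A\}\,\mathbf 1\{S\setminus B\subseteq A\}=\mathbf 1\{S\subseteq A\}.$$

Up to centering, this is the score of the target itself. We leave such products in the bias and make their factors small enough (Lemmas 1 and 2). The closest idea we know is that of Jin, Mackey and Syrgkanis [10], who use accurately estimated noise cumulants in a partially linear model.

Hidden inputs are known to generate higher-order interactions [16]. Theorem 4 combines this effect with the mixture method used for functional lower bounds, as in [17].

### Limitations and extensions

The statistic $D_t$ replaces the deviance of [1], and we claim nothing new for that deviance. The gain in exponent requires $r>2q$. The constants grow with $C$ and $b$, so large assemblies and very rare marks are not covered. We do not claim optimal local power when $P_t$ varies.

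Theorem 4(b) uses bounded $s$ and large $d$. It leaves open whether well-conditioned designs allow a better threshold when $s$ grows and $d$ is polynomial in $N$.

## Supporting information

### S1 Appendix. Proofs

Since $\beta^N\le e^{-2}$, we have $w_{t,i}\lesssim\beta^{t-i}/N$ for $t\ge1$. For $t\ge N$,

$$a_{t,i}\lesssim\frac{\beta^{t-i}}{\sqrt N},\qquad\sum_ia_{t,i}=\Big(N\frac{1-\beta^t}{1+\beta^t}\Big)^{1/2}\asymp\sqrt N.\tag{5}$$

By (C1), (C2) and the floor $c_0$, all true and estimated interactions are bounded. Also $\eta\le2\delta$. Lemmas 1–3 assume (C1)–(C3).

#### Accuracy of the first stage

**Lemma 1.** *For $t\ge1$ and $1\le|B|\le r$,*

$$\|\tilde\gamma_t(B)-\gamma_t(B)\|_r\lesssim\delta^{\lceil|B|/q\rceil}+\eta.$$

*Proof.* For $|B|\le q$, this follows from (C2). Let $|B|>q$ and $A\subseteq B$.

Write $u_i=h_i+g_i$, where $h_i$ collects the interactions of order at most $q$, and put $E_i=h_i-\hat h_i$. Replacing each indicator in $G_t(A)$ by its conditional mean gives

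$$\bar G_t(A)=\sum_iw_{t,i}P_i(\emptyset)\exp(g_i(A)+E_i(A))\ge c_0.$$

Azuma's inequality gives $\|G_t(A)-\bar G_t(A)\|_r\lesssim N^{-1/2}$. The same bound holds for $\log\max(G_t(A),c_0)-\log\bar G_t(A)$, because $\log\max(\cdot,c_0)$ is Lipschitz.

We have $\sum_iw_{t,i}(1+(t-i)/N)\lesssim1$. By (C3), replacing $g_i$ with $g_t$ therefore changes $\log\bar G_t(A)$ by $O(\eta)$. Let $\pi_i\propto w_{t,i}P_i(\emptyset)$ sum to one, and set

$$F_A(z)=\log\sum_i\pi_i\exp(zE_i(A)).$$

Since $\Delta_Bg_t=\gamma_t(B)$ and $\Delta_B$ annihilates constants, we obtain, pathwise,

$$\Delta_B\log\bar G_t=\gamma_t(B)+\Delta_BF_\cdot(1)+O(\eta).$$

Say that a function has degree at most $l$ if it is a linear combination of the $\mathbf 1\{B'\subseteq\cdot\}$ with $|B'|\le l$. The degree of a product is at most the sum of the degrees, and $E_i$ has degree at most $q$.

The derivative $F_A^{(l)}(0)$ is the $l$-th cumulant of $E_i(A)$ under $\pi$. It is a linear combination of products of moments of total order $l$, so its degree in $A$ is at most $lq$. Put $j=\lceil|B|/q\rceil$. For $l<j$ we have $lq<|B|$, and (1) gives $\Delta_BF_\cdot^{(l)}(0)=0$.

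For $0\le z\le1$, $F_A^{(j)}(z)$ is a $j$-th cumulant under tilted weights, and these weights are $\lesssim w_{t,i}$. Taylor's theorem yields

$$|\Delta_BF_\cdot(1)|\lesssim\sum_iw_{t,i}|\hat u_i-u_i|^j.$$

As $jr\le m$, Minkowski's inequality and (C2) bound the $L^r$ norm of the right side by $O(\delta^j)$. ∎

#### Conditional moments of the residual

**Lemma 2.** *The eigenvalues of $\tilde V_t$ and $V(P_t)$ are bounded above and away from zero, and $\mathbb E|\tilde V_t-V(P_t)|\lesssim\delta$. The vectors $X_t=\tilde V_t^{-1/2}(Y_t-\boldsymbol\gamma_t)$ are uniformly bounded and satisfy*

$$\mathbb E|\mathbb E(X_t\mid\mathcal H_t)|\lesssim\delta\eta,\qquad\mathbb E|\mathbb E(X_tX_t^\top\mid\mathcal H_t)-I|\lesssim\delta.$$

*Proof.* With $v_A=(\mathbf 1\{A\subseteq S\})_S$, we have $V(P)=\sum_{|A|\le r}v_Av_A^\top/P(A)$. The terms with $|A|=r$ sum to $\operatorname{diag}(1/P(S))$. Since $P_t$ and $\tilde P_t$ are bounded above and below, the eigenvalue bounds and the boundedness of $X_t$ follow.

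Put

$$e_B=\gamma_t(B)-\tilde\gamma_t(B),\qquad y_B=\exp(e_B)-1,\qquad\rho=P_t(\emptyset)/\hat P_t(\emptyset).$$

These variables are bounded and $\mathcal H_t$-measurable, with $|y_B|\lesssim|e_B|$ and $\|\rho-1\|_r\lesssim\delta$. Moreover,

$$\frac{P_t(A)}{\tilde P_t(A)}=\rho\prod_{\emptyset\ne B\subseteq A}(1+y_B).\tag{6}$$

Expanding the product and applying (1) gives the exact identity

$$\mathbb E(Y_t(S)\mid\mathcal H_t)-\gamma_t(S)=-e_S+\rho\sum_{\mathcal F}\prod_{B\in\mathcal F}y_B,$$

where $\mathcal F$ ranges over the families of non-empty sets with union $S$.

The family $\{S\}$, together with $-e_S$, contributes $O(e_S^2+|\rho-1||e_S|)$. Lemma 1 gives $\|e_S\|_r\lesssim\eta$, because $\lceil r/q\rceil\ge k-1$. This contribution therefore has expectation $O(\delta\eta)$.

Every other family contains a subfamily $\mathcal F'$ that covers $S$ and has between $2$ and $r$ members. For this subfamily, $\sum_{B\in\mathcal F'}\lceil|B|/q\rceil\ge k$. Bound the remaining factors by constants. Hölder's inequality and Lemma 1 then give

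$$\mathbb E\prod_{B\in\mathcal F}|y_B|\lesssim\prod_{B\in\mathcal F'}\big(\delta^{\lceil|B|/q\rceil}+\eta\big)\lesssim\delta^k+\delta\eta\lesssim\delta\eta.$$

This proves the bound on the conditional mean.

The conditional second moment matrix of $(Y_t(S)-\tilde\gamma_t(S))_S$ has entries $\sum_{A\subseteq S\cap S'}P_t(A)/\tilde P_t(A)^2$. By (6) and Lemma 1, both this matrix and $V(P_t)$ are within $O(\delta)$ of $\tilde V_t$ in $L^1$. Centering $Y_t$ at $\boldsymbol\gamma_t$ instead changes the second moment by $O(\delta)$ in $L^1$. Multiplying on both sides by $\tilde V_t^{-1/2}$ completes the proof. ∎

#### Gaussian replacement

The next lemma uses Lindeberg's method for dependent variables (cf. [18]). Note that $Z_t=\sum_ia_{t,i}X_i$.

**Lemma 3.** *Let $F:(\mathbb R^M)^{\mathcal T}\to\mathbb R$ be three times continuously differentiable. Suppose its $j$-th derivative in any direction $v$ is at most $\Gamma\max_t|v_t|^j$ in absolute value, for $j=1,2,3$. Then $|\mathbb EF(Z)-\mathbb EF(Z^\circ)|\lesssim\Gamma\Lambda\varepsilon$.*

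*Proof.* Take the $\xi_i$ independent of the data. Set $a_{t,i}=0$ for $i>t$, and put $\alpha_i=\max_{t\in\mathcal T}a_{t,i}$. By (5), $\sum_i\alpha_i^j\lesssim\Lambda N^{1-j/2}$ for $j=1,2,3$. Define

$$f_i(x)=F\Big(\Big(\sum_{l<i}a_{t,l}X_l+a_{t,i}x+\sum_{l>i}a_{t,l}\xi_l\Big)_{t\in\mathcal T}\Big).$$

Then $F(Z)-F(Z^\circ)=\sum_i(f_i(X_i)-f_i(\xi_i))$.

Condition on $\mathcal H_i$ and $(\xi_l)_{l>i}$. This fixes $f_i$ and leaves $X_i$ with its conditional law given $\mathcal H_i$. A second-order expansion of $f_i$ at zero and Lemma 2 give

$$|\mathbb Ef_i(X_i)-\mathbb Ef_i(\xi_i)|\lesssim\Gamma(\alpha_i\delta\eta+\alpha_i^2\delta+\alpha_i^3).$$

The sum over $i$ is $\lesssim\Gamma\Lambda(\sqrt N\delta\eta+\delta+N^{-1/2})\lesssim\Gamma\Lambda\varepsilon$. ∎

#### Proof of Theorem 1

The martingale part of $Z_t$ has bounded second moment. The remaining part has $L^1$ norm $\lesssim\sqrt N\delta\eta=\varepsilon$. By (5) and Lemma 2, the smallest eigenvalue of $J_t$ is $\gtrsim\sqrt N$. This proves (2).

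For (3), we use the following bound: the standard Gaussian measure of the $h$-neighborhood of the boundary of a convex set in $\mathbb R^M$ is at most $K_Mh$ [19]. Mollify, at scale $h\le1$, the indicators of the outer and inner $h$-parallel sets of $E$. This gives upper and lower bounds for $\mathbf 1_E$ that equal it outside a $2h$-neighborhood of the boundary, with $\Gamma\lesssim h^{-3}$. Lemma 3 bounds the error by $O(\varepsilon h^{-3}+h)$. Take $h=\varepsilon^{1/4}$; the case $\varepsilon>1$ is trivial.

For (4), put $\ell=\log(3|\mathcal T|)$ and

$$R_h(z)=\frac h\ell\log\sum_{t\in\mathcal T}\exp\Big(\frac\ell h\sqrt{h^2+|z_t|^2}\Big).$$

Then $0\le R_h(z)-\max_t|z_t|\le2h$. By the chain rule, the $j$-th derivative of $R_h$ in direction $v$ is $\lesssim(\ell/h)^{j-1}\max_t|v_t|^j$ for $j\le3$. Composing $R_h$ with a smooth step function of width $h\le1$ gives $\Gamma\lesssim\ell^2h^{-3}$.

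By [20, Theorem 2.1], the almost surely finite supremum $W$ of a separable, centered, unit-variance Gaussian process satisfies $\sup_x\mathbb P(|W-x|\le h)\le4h(\mathbb EW+1)$. Apply this to $v^\top Z_t^\circ$, with $|v|=1$ and $t\in\mathcal T$. Here $W=\max_t|Z_t^\circ|$ and $\mathbb EW\lesssim\sqrt\ell$. The left side of (4) is therefore

$$\lesssim\Lambda\varepsilon\ell^2h^{-3}+h\sqrt\ell.$$

Take $h=(\Lambda\varepsilon)^{1/4}\sqrt\ell$. If this exceeds one, (4) is trivial. ∎

#### Proof of Theorem 2

In case (i), $D_t=|Z_t|^2$, so Theorem 1 applies.

In case (ii), $J_t\check{\boldsymbol\gamma}_t=Z_t+\sum_ia_{t,i}\tilde V_i^{-1/2}\boldsymbol\gamma_i$. The inverse square root is Lipschitz on symmetric matrices with spectrum in a fixed compact subinterval of $(0,\infty)$. Lemma 2 and (5) give

$$\mathbb E|J_t\check{\boldsymbol\gamma}_t-Z_t-\zeta|\lesssim h^2,\qquad h^2:=\delta+\mathbb E|\zeta_t-\zeta|.$$

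By Markov's inequality, $\sqrt{D_t}$ is within $h$ of $|Z_t+\zeta|$ outside an event of probability $O(h)$. Apply (3) and the Gaussian boundary bound to balls centered at $-\zeta$. The total error is $O(\varepsilon^{1/4}+h)$, and $\sqrt\delta\le\varepsilon^{1/4}$. ∎

#### Proof of Corollary 1

We first show that $V_\varphi(P)$ is non-singular for every positive law $P$. Suppose $v^\top V_\varphi(P)v=0$. The terms of $\varphi$ involving $\lambda_c$ contribute functions of degree at most one to $\varphi'(P)\mathbf e_A$. Hence

$$f(A)=\sum_Sv_S\Big(\frac{\mathbf 1\{A=S\}}{P(S)}-\frac{\mathbf 1\{A=\emptyset\}}{P(\emptyset)}\Big)$$

has degree at most one. It vanishes on singletons, so $f(A)=f(\emptyset)(1-|A|)$. Since $C\ge3$, it also vanishes on the marks of some size in $\{2,\dots,C\}\setminus\{r\}$. Thus $f=0$ and $v=0$.

By compactness, the eigenvalues of $V_\varphi$ are bounded above and away from zero on the laws allowed by (C1). Taylor's theorem gives

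$$|\mathbb E(Y_t\mid\mathcal H_t)-\varphi(P_t)|\lesssim|\hat u_t-u_t|^2.$$

Both $V_\varphi(P_t)$ and the conditional second moment of $Y_t-\varphi(P_t)$ equal $\tilde V_t+O(|\hat u_t-u_t|)$. The conclusions of Lemma 2 therefore hold with $k=2$. The proofs of Theorems 1 and 2 use nothing else about $Y_t$ or $\tilde V_t$. ∎

#### Proof of Theorem 3

We use the following consequence of [21, Theorem 2.1]. Let $\mathcal L$ be convex and differentiable, and suppose that

$$\rho_-|\Omega|^2\le\mathcal L(\omega+\Omega)-\mathcal L(\omega)-\langle\nabla\mathcal L(\omega),\Omega\rangle\le\rho_+|\Omega|^2\tag{7}$$

for all $\omega$ and all $s^*$-sparse $\Omega$. Let $\bar\omega$ have at most $s$ non-zero entries outside the initial support $F_0$. If OMP runs for $j\ge4s(\rho_+/\rho_-)\log(20\rho_+/\rho_-)$ iterations and $j+s+|F_0|\le s^*$, then

$$|\hat\omega-\bar\omega|\le\frac{\sqrt6}{\rho_-}\sup\big\{|\langle\nabla\mathcal L(\bar\omega),\Omega\rangle|:\ |\Omega|=1,\ \Omega\text{ is }s^*\text{-sparse}\big\}.\tag{8}$$

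The first term of $\Psi$ has Hessian between $0$ and $I$, and this Hessian is uniformly positive definite for $|u|\le2b$. The second term is continuously differentiable. Off the sphere $|u|=b$, its Hessian lies between $0$ and $2I$, and is at least $I$ for $|u|\ge2b$. Thus $\Psi$ is globally strongly convex with Lipschitz gradient.

On the event $\mathcal E$ in (G2), (7) consequently holds with constants depending only on $C,b,K_0$. Choose $\kappa$ so that (8) applies.

Because $|u_i|\le b$, the gradient $\nabla\Psi(u_i)$ is the vector of probabilities of the non-empty marks. Add and subtract it in $\nabla\mathcal L_t(\omega_t)$. By (8), Cauchy–Schwarz and (G2), on $\mathcal E$,

$$|\hat\omega_t-\omega_t|\lesssim\Big(\sum_iw'_{t,i}|u_i-\omega_t^\top x_i|^2\Big)^{1/2}+\sqrt{s^*}\max_{j,A}\Big|\sum_iw'_{t,i}x_{i,j}\big(P_i(A)-\mathbf 1\{A_i=A\}\big)\Big|.$$

The weights satisfy $w'_{t,i}\lesssim1/N_0$. Since $L\le N_0$, they also satisfy $\sum_iw'_{t,i}(1+(t-i)/N_0)^2\lesssim1$. By (G1) and Minkowski's inequality, the first term has $L^m$ norm $\lesssim\delta$. By Azuma's inequality and a union bound, the second has $L^m$ norm $\lesssim\sqrt{s\log d/N_0}\le\delta$.

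Both $\hat\omega_t$ and $\mathcal E$ are $\mathcal H_{t-L}$-measurable. Applying (G3) to each column gives $\|\mathbf 1_{\mathcal E}(\hat\omega_t-\omega_t)^\top x_t\|_m\lesssim\delta$. Combine this with (G1) at $i=t$, noting that projection cannot increase the distance to $u_t$. Off $\mathcal E$, the error is at most $2b$, which contributes $O(\delta)$ in $L^m$.

It remains to justify shifting the covariates. The intercepts are optimized at every iteration, so their partial derivatives vanish. A shift therefore changes neither the fitted values nor the selected coordinates. On $\mathcal E$ the minimizers are unique, so the prediction is unchanged too. ∎

#### Proof of Corollary 2

*Part (a).* Take $L=1$. Sub-Gaussianity gives (G1) and (G3).

For a fixed unit vector $v$, Bernstein's inequality shows that $\sum_iw'_{t,i}(v^\top x_i)^2$ deviates from its mean by a given small constant with probability at most $2e^{-cN_0}$. Take a union bound over $1/4$-nets of all supports of size at most $s^*$, which need at most $(9d)^{s^*}$ points. For small $\delta$, (G2) then fails with probability at most $2e^{-cN_0/2}\lesssim\delta^m$. The condition for $\varepsilon\to0$ follows by substitution.

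*Part (b).* We use concentration by coupling, as in [22]. Assume $\theta^*\le1/2$, and write $\bar{\mathbf n}_t=\mathbb E\mathbf n_t$.

The total variation distance between two mark laws is at most the largest difference of their log-odds. Couple two trajectories maximally, bin by bin. Their disagreement probabilities then obey $\pi_t\le\sum_j\theta_j\pi_{t-j}$. This has three consequences.

1. If the pasts up to time $i$ differ only at $i$, then $\pi_{i+h}\le\varrho_h$, where $\varrho_0=1$ and $\varrho_h=\sum_{j\le\min(h,p)}\theta_j\varrho_{h-j}$. Hence $\sum_{h\ge1}\varrho_h\le2\theta^*$.
2. For arbitrary pasts before time $i$, $\pi_{i+h}\le2^{-1-\lfloor h/p\rfloor}$.
3. Coupling the process with its shift by $h$ bins adds $\delta(1+h/N_0)$ to the recursion. Starting in the remote past gives $|\bar{\mathbf n}_t-\bar{\mathbf n}_{t-h}|_\infty\le2\delta(1+h/N_0)$.

Let $f$ depend on finitely many bins and change by at most $c_l$ when $\mathbf n_l$ changes. By item 2, $f-\mathbb Ef$ is the sum of its Doob martingale increments. By item 1, the increment at time $i$ is at most $\sum_h\varrho_hc_{i+h}$ in absolute value. Young's and Azuma's inequalities show that

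$$f-\mathbb Ef\ \text{ is sub-Gaussian with variance proxy }\lesssim\sum_lc_l^2.\tag{9}$$

The same holds conditionally on any $\mathcal H_i$.

Consider $U=\sum_jv_j^\top(\mathbf n_{i-j}-\bar{\mathbf n}_{i-j})$. By (9), $\|U\|_m\lesssim|v|$. For a lower bound, let

$$W=\sum_jv_j^\top\big(\mathbf n_{i-j}-\mathbb E(\mathbf n_{i-j}\mid\mathcal H_{i-j})\big).$$

By (C1), $\operatorname{Cov}(\mathbf n_l\mid\mathcal H_l)\succeq cI$ for some $c=c(C,b)>0$. The diagonal terms of $\mathbb E(UW)$ thus sum to at least $c|v|^2$. The term pairing lag $j$ of $U$ with lag $j'$ of $W$ vanishes for $j>j'$. For $j<j'$, item 1 bounds it by $C\varrho_{j'-j}|v_j||v_{j'}|$. Hence

$$\mathbb E(UW)\ge(c-2C\theta^*)|v|^2.$$

Take $\theta^*\le c/(4C)$. Since $\mathbb EW^2\le C|v|^2$, Cauchy–Schwarz gives $\mathbb EU^2\asymp|v|^2$.

Now fix $t$ and center every lag at $\bar{\mathbf n}_t$. For $v=(v_0,v_1,\dots,v_p)$, we then have

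$$v^\top x_i=v_0+U+v^\top o_i,$$

where $o_i$ is deterministic. By item 3 and $p\le N_0$, $|o_i|_\infty\lesssim\delta(1+(t-i)/N_0)$. Choose $L=p(1+\lceil\log_2N_0\rceil)$ and $s=\lfloor c_1\delta^{-2}\rfloor$, with a small $c_1\le1/2$. As $d=Cp+1$, we have $s\log d/N_0\le\delta^2$ for large $N_0$.

To verify (G2), apply (9) to each entry of the weighted Gram matrix. With probability at least $1-N_0^{-m}$, all entries are within $O(\delta^2)$ of their means. For an $s^*$-sparse $v$, this perturbs the quadratic form by $O(s^*\delta^2|v|^2)$. Also $\sum_iw'_{t,i}(v^\top o_i)^2\lesssim s^*\delta^2|v|^2$. The variance bounds for $U$ now give (G2), with $K_0=K_0(C,b)$, once $s^*\delta^2$ is small. We fix $K_0$ first, then $\kappa$, then $c_1$.

For (G3), the conditional form of (9) controls the fluctuation of $v^\top x_t$. By item 2, its conditional mean is at most $|v_0|+|v^\top o_t|+|v|_1/N_0\lesssim|v|$ in absolute value.

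For (G1), let $\omega_t$ have intercept $\mu_t+\sum_j\Theta_{t,j}\bar{\mathbf n}_t$ and keep the $s$ largest entries of the filters. The discarded entries have Euclidean norm at most $\theta^*/\sqrt s\lesssim\delta$ and $\ell_1$ norm at most $\theta^*$. The bounds on $U$ and $o_i$, together with the drift assumption, give (G1).

Finally, $\sqrt N\delta^k=\sqrt N(\log N_0/N_0)^{k/4}$, which gives the stated condition for $\varepsilon\to0$. ∎

#### Proof of Theorem 4

Partition $S_0$ into non-empty sets $B_1,\dots,B_k$ of size at most $q$. Let $\sigma$ be uniform on the vectors in $\{\pm1\}^k$ whose coordinates have product one. Define the law

$$P_\sigma(A)=2^{-C}\prod_{j=1}^k(1+\tau\sigma_j\chi_{B_j}(A)).$$

Its log-odds are

$$\operatorname{artanh}(\tau)\sum_j\sigma_j\big(\chi_{B_j}(A)-\chi_{B_j}(\emptyset)\big).$$

They are linear in $\sigma$, of size $O(\tau)$, and of degree at most $q$. Products over non-empty proper subsets of the coordinates of $\sigma$ have mean zero, so $\mathbb E_\sigma P_\sigma=Q$. Mixing over an independent $\sigma$ in each bin proves (a).

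For (b), let $x_t$ consist of an intercept and independent copies $\sigma_{t,1},\dots,\sigma_{t,R}$ of $\sigma$. If $k=2$, keep only one of the two equal coordinates of each copy. Then $x_t$ is isotropic and sub-Gaussian, with a constant depending only on $k$.

A member of $\mathcal P$ selects one index $l$ in each block and draws $A_t$ from $P_{\sigma_{t,l}}$. Its likelihood ratio to $Q$ on that block is

$$T_l=\prod_tP_{\sigma_{t,l}}(A_t)/Q(A_t).$$

Under $Q$ and conditionally on the marks, the $T_l$ are independent with mean one. Also

$$\mathbb E_\sigma P_\sigma(A)^2=4^{-C}\big((1+\tau^2)^k+(2\tau)^k\chi_{S_0}(A)\big),$$

and therefore

$$\sum_A\frac{\mathbb E_\sigma P_\sigma(A)^2}{Q(A)}=\frac{(1+\tau^2)^k-2^k\tau^{2k}}{1-\tau^{2k}}\le(1+\tau^2)^k.$$

It follows that $\mathbb E_QT_l^2\le e^{kN_0\tau^2}\le\sqrt R$, and that $\mathbb E_Q(R^{-1}\sum_lT_l)^2\le1+R^{-1/2}$.

Mix uniformly and independently over the indices of the $n$ blocks. The chi-square divergence of this mixture from $Q$ is at most $e^{n/\sqrt R}-1$. The total variation distance is at most half the square root of this divergence, which proves (b). ∎
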